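# The Price of Unknown Structure in Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Sra showed that a bundle-level method can exploit piecewise smoothness without knowing the smooth regions. We prove that a statement of this kind holds for *every* convex structure. Let $h$ be an arbitrary convex function. Let $W$ be the number of products with $A$ and $A^\top$ that the best randomized method with full knowledge of $h$ needs to minimize $h(Ax+b)$. A single deterministic method, which sees only values and subgradients of the objective, needs $\tilde O(W^3)$ oracle calls, and the exponent 3 is optimal. For fast rates the loss is much smaller. An informed rate $K+\sqrt{LR^2/\epsilon}$ always yields the black-box rate $\tilde O(K+K\sqrt{LR^2/\epsilon})$, together with nearly linear convergence under quadratic growth. The main step is an inverse theorem: if any method is fast on $h$, then $h$ has a quantitative $\mathcal{VU}$ decomposition at every point. This also characterizes the nonsmooth families that can be optimized as fast as smooth ones, up to logarithms.

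## 1 Introduction

In high dimension, minimizing a Lipschitz convex function to accuracy $\epsilon$ takes order $1/\epsilon^2$ subgradients [1]. Faster methods rely on structure, and most of them must be told what the structure is. The standard model is

$$\min_{x\in X}\ f(x):=h(Ax+b),\qquad \|A\|\le1, \tag{1.1}$$

where the convex function $h:\mathbb R^p\to\mathbb R$ carries the structure and $(A,b)$ is the data. Smoothing and primal-dual methods use an explicit description of $h$, and they access the data through products with $A$ and $A^\top$.

Zhang and Sra [2] found a structure that does not have to be known. If $f$ is piecewise smooth (PWS) and satisfies the quadratic growth (QG) condition, then the bundle-level (BL) method [3] converges linearly without any description of the regions. Their argument counts regions, so it is tied to that class. It suggests a broader question:

> *Which nonsmooth structures allow fast optimization, and how much is lost when the algorithm does not know the structure?*

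We answer the second part for every $h$. We also determine which families of functions $h$ allow the rates of smooth optimization.

### 1.1 Overview of Existing Approaches

Informed methods can be much faster than black-box methods. For $h(y)=\max_iy_i$, smoothing reduces the cost from $1/\epsilon^2$ to $\tilde O(1/\epsilon)$ [4]. Karmarkar, O'Carroll and Sidford [5] recently reached $\tilde O(\epsilon^{-2/3})$.

Black-box methods have been shown to adapt to one structure at a time. Universal methods adapt to Hölder smoothness [6, 7] and to unknown growth [8]. For $k$ unknown $L$-smooth regions and QG modulus $\mu$, the bound $O(k^2(L/\mu)\log(1/\epsilon))$ of [2] was improved to $O(k\sqrt{L/\mu}\log(1/\epsilon))$ by Lin and Zhang [9]. Gladin [10] adapts to subgradients that lie near one unknown subspace. Methods based on the $\mathcal{VU}$ decomposition or an active manifold [11, 12] are fast near a solution. Each of these results assumes a sufficient condition. They leave open whether some other structure is easy for informed methods and hard for all black-box methods.

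### 1.2 Main Contributions

We compare against the following benchmark.

**Definition 1 (Informed Complexity).** Let $h:\mathbb R^p\to\mathbb R$ be convex. An *instance of radius $R$* is a function $f=h(A\,\cdot+b)$ on $\mathbb R^n$, with $n\le p$ and $\|A\|\le1$, that has a global minimizer of norm at most $R$. An *informed method* is a randomized algorithm that is given $h,n,b,\epsilon,R$ and the optimal value $f^*$. It may compute without limit, and it accesses $A$ through adaptively chosen products $Av$ or $A^\top u$.

We write $W_h(\epsilon,R)$ for the least integer $K\ge1$ such that some informed method, using at most $K$ products, returns $x\in\mathbb R^n$ with $f(x)\le f^*+\epsilon$ with probability at least $2/3$ on every instance of radius $R$.

**i). An Inverse Theorem.** Let $K=W_h(\eta,r)$. Through every point there is a disc of codimension at most $16K$ and radius $r/(4000K^{3/2})$ on which $h$ increases by at most $\eta$ (Theorem 4.1). Thus a quantitative $\mathcal{VU}$ structure is *necessary* for fast optimization, whatever method is used. Only convexity is assumed.

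**ii). Knowledge of the Structure Is Worth at Most a Cube.** One deterministic black-box method solves (1.1) for every $h$ with $\tilde O(W_h(\epsilon,R)^3)$ oracle calls, even if its cuts have error $\epsilon/32$ (Theorem 5.1). The exponent cannot be lowered for any black-box method (Proposition 5.1).

**iii). Fast Rates Transfer with a Smaller Loss.** The same method satisfies the bounds below, up to powers of $\log(MR/\epsilon)$, where $M$ is the Lipschitz constant. The last two rows assume that the informed bound holds at all accuracies and radii. The smooth rate also transfers to weakly convex composite problems (Corollary 5.2).

| Some informed method needs | The black-box method needs |
|---|---|
| $W$ | $W^3$ |
| $K\log(2+MR/\epsilon)$ | $K$ |
| $K+\sqrt{LR^2/\epsilon}$ | $K(1+\sqrt{LR^2/\epsilon})$, and $K(1+\sqrt{L/\mu})$ under QG |

**iv). A Characterization.** For any family of Lipschitz convex functions, the following are equivalent up to logarithms: nearly linear convergence after quadratic regularization, the accelerated smooth rate, and a uniform $\mathcal{VU}$ structure. It makes no difference whether the methods are informed or black-box (Theorem 5.2).

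**Organization of the Paper.** Section 2 defines the relevant geometry and shows how to reach a given level. Section 3 builds the universal method. Section 4 proves the inverse theorem, and Section 5 derives the main results. The appendix proves a lemma on Gaussian linear systems.

### 1.3 Related Literature

**Bundle and Cutting-Plane Methods.** Our update combines the BL projection [3] with the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [13]. Similar margin constraints appear in confidence-weighted learning [14], and a different hybrid of subgradient and ellipsoid steps appears in [15]. The averaging and gap reduction in Section 3 follow [6, 2, 9]. In particular, freezing the averaged point during an inner loop is taken from [9].

**Matrix-Vector Lower Bounds.** Kornowski and Shamir [16] proved the lower bound $\tilde\Omega(\epsilon^{-2/3})$ for deterministic methods on simplex-based games, and Wu and Fang [17] treat randomized methods. These results concern $h=\max$. The inverse theorem finds an obstruction with the same exponent inside every convex function that lacks $\mathcal{VU}$ structure. For randomized lower bounds on linear systems, see [18, 19]. Our Lemma 4.2 is a result of that type, and it uses the idea of Braverman, Hazan, Simchowitz and Woodworth [18] of comparing a Gaussian matrix with its unexplored corner.

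**Universality and Widths.** Srebro, Sridharan and Tewari [20] showed that mirror descent is nearly optimal for online learning in every geometry, with a regularizer chosen for that geometry. In approximation theory, inequalities between widths limit the benefit of adaptivity and randomization [21]. Our argument has a similar form, and the maximal-volume selection in Lemma 4.1 is a classical tool from that area [22]. We know of no earlier comparison of black-box and informed optimization that holds for all $h$.

### 1.4 Notation and Assumptions

**Notation.** Norms are Euclidean or spectral, and $B(x;r)$ is the closed ball. We write $P_U$ for the orthogonal projector onto $U$, and $\log_+=\max\{\log,0\}$. The symbol $O(1)$ denotes an absolute constant. Algorithms are assumed to be measurable.

**Assumptions.** The black-box problem is $f^*=\min_{x\in X}f(x)$, with solution set $X^*$.

- The function $f:\mathbb R^n\to\mathbb R$ is convex. The set $X$ is known, closed and convex, and $x^0\in X\subseteq B(x^0;R)$.
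- The function $f$ is $M$-Lipschitz on $B(x^0;3R)$, and $0<\epsilon\le MR$. We put $\Lambda:=\log(64MR/\epsilon)$.
- At $x\in X$, the oracle returns an affine *cut* $l$ with $l\le f$ on $\mathbb R^n$ and $l(x)\ge f(x)-\delta$. Exact values and arbitrary subgradients give $\delta=0$.
- The QG condition $f(x)-f^*\ge\frac\mu2\operatorname{dist}^2(x,X^*)$ holds on $X$ for a known $\mu\ge0$. The choice $\mu=0$ is always allowed.

A feasible point with optimality gap at most $\Delta$ is therefore within distance
$$D(\Delta):=\min\{2R,\sqrt{2\Delta/\mu}\}$$
of $X^*$. For $\mu=0$ we read this as $D(\Delta)=2R$.

## 2 The Warm-Up: When the Level Is Known

We first consider the task of finding a point whose value is below a given level.

### 2.1 The Problem Setup

**Definition 2 (Flatness).** A convex function $f$ is *$(m,\rho,\eta)$-flat at $x$* if there is a linear subspace $\mathcal U$ of codimension at most $m$ such that
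$$f(x+u)\le f(x)+\eta\qquad\text{for all }u\in\mathcal U\text{ with }\|u\|\le\rho .$$
It is flat on a set if it is flat at each point of that set.

This is a $\mathcal{VU}$ decomposition at a single scale, with $\mathcal V=\mathcal U^\perp$. The subspace may depend on the point and on the scale in any way. An $M$-Lipschitz function is $(0,\eta/M,\eta)$-flat. A maximum of $k$ convex $L$-smooth functions is $(k,\sqrt{2\eta/L},\eta)$-flat, with $\mathcal U$ orthogonal to the $k$ gradients.

Flatness is preserved when $m$ or $\eta$ increases, or when $\rho$ decreases. We use three further rules.

**Lemma 2.1.**

a) If $f$ is $(m,\rho,\eta)$-flat at $x$, then it is $(m,\theta\rho,\theta\eta)$-flat at $x$ for $0<\theta\le1$.

b) If $h$ is $(m,\rho,\eta)$-flat at $Ax+b$ and $\|A\|\le1$, then $h(A\,\cdot+b)$ is $(m,\rho,\eta)$-flat at $x$.

c) If $f$ is $(m,\rho,\eta)$-flat at $x$, then $f+\frac12\|\cdot\|^2$ is $(m+1,\rho,\eta+\rho^2/2)$-flat at $x$.

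*Proof.* Part a) follows from convexity. For b), use the subspace $\{u:Au\in\mathcal U\}$. For c), use $\mathcal U\cap x^\perp$. ∎

### 2.2 The Algorithm and the Key Idea

The BL method finds the nearest point that satisfies all cuts. We require a whole ellipsoid around the point to satisfy them. Its semi-axes have length at most $\gamma$, and shortening an axis incurs a logarithmic charge. For a center $c$ and a symmetric matrix $S\succ0$, put
$$\Phi(z,S):=\|z-c\|^2/\gamma^2-2\log\det S .$$

**Algorithm 2.1 (Level Search).** *Input:* an oracle for a convex function $\psi$, a center $c\in X$, a level $\ell$, and a radius $\gamma>0$.

For $t=0,1,2,\dots$:

1. Let $(z^t,S^t)$ solve the convex program
$$\Phi_t:=\min\big\{\Phi(z,S):\ z\in X,\ \ 0\prec S\preceq I,\ \ l_i(z)+\gamma\|Sg_i\|\le\ell\ \text{ for }0\le i<t\big\}. \tag{2.1}$$
If it is infeasible, return *Fail*.
2. Query $\psi$ at $z^t$ to obtain a cut $l_t$ with gradient $g_t$.
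3. If $l_t(z^t)\le\ell$, return $c^+=z^t$.

The sublevel sets of $\Phi$ on the feasible set are compact, so the minimum is attained whenever (2.1) is feasible. The key fact is that each unsuccessful query raises this minimum by a constant.

**Lemma 2.2.** If Algorithm 2.1 does not stop at step $t$ and the next subproblem is feasible, then $\Phi_{t+1}\ge\Phi_t+1/6$.

A flat disc supplies a feasible ellipsoid with only $m$ short axes. This bounds $\Phi_t$ from above, and hence bounds the number of steps.

**Theorem 2.1.** Let $\bar z\in X$. Suppose that $\psi$ is $(m,\gamma,\eta)$-flat at $\bar z$, that $\psi$ is $M'$-Lipschitz on $B(\bar z;\gamma)$, and that $\ell\ge\psi(\bar z)+2\eta$. Then Algorithm 2.1 returns $c^+\in X$ with $\psi(c^+)\le\ell+\delta$, and the number of oracle calls is at most
$$1+12m\log_+\frac{M'\gamma}{\eta}+\frac{6}{\gamma^2}\Big(\|\bar z-c\|^2-\|\bar z-c^+\|^2\Big). \tag{2.2}$$

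The last term of (2.2) telescopes over consecutive searches. It plays the role of the bridged three-point inequality in [2].

### 2.3 The Detailed Convergence Proof

*Proof of Lemma 2.2.* Let $(z,S)$ and $(z',S')$ be the solutions at steps $t$ and $t+1$, and put $w=(z-z')/\gamma$. Since $l_t(z)>\ell\ge l_t(z')+\gamma\|S'g_t\|$, we have $\langle g_t,w\rangle>\|S'g_t\|$. By the Cauchy–Schwarz inequality,
$$\|(S')^{-1}w\|>1. \tag{2.3}$$

We construct a large ellipsoid at the midpoint $\hat z=(z+z')/2$. By simultaneous diagonalization, there are an invertible $C$ and $\Theta=\operatorname{diag}(\theta_1\ge\dots\ge\theta_n>0)$ with $(S')^2=CC^\top$ and $S^2=C\Theta^2C^\top$. Define
$$q(\theta):=\frac{\theta^2+6\theta+1}{8},\qquad \Sigma:=C\,q(\Theta)\,C^\top+\frac18ww^\top .$$
The function $q$ is increasing for $\theta>0$, and $\theta\le q(\theta)\le(\theta^2+1)/2$.

*The old cuts hold.* Fix $i<t$ and put $s=(\ell-l_i(z))/\gamma$ and $s'=(\ell-l_i(z'))/\gamma$. Then
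$$\|\Theta C^\top g_i\|\le s,\qquad \|C^\top g_i\|\le s',\qquad \langle g_i,w\rangle=s'-s .$$
In particular $g_i^\top C\Theta C^\top g_i\le ss'$. Therefore
$$g_i^\top\Sigma g_i\le\frac{s^2+6ss'+s'^2}{8}+\frac{(s-s')^2}{8}=\Big(\frac{s+s'}2\Big)^2=\Big(\frac{\ell-l_i(\hat z)}{\gamma}\Big)^2. \tag{2.4}$$

*The volume increases.* Let $v=C^{-1}w$, so that $\|v\|>1$ by (2.3). The matrix determinant lemma gives
$$\frac{\det\Sigma}{\det S\det S'}=\Big(1+\frac18\sum_j\frac{v_j^2}{q(\theta_j)}\Big)\prod_j\frac{q(\theta_j)}{\theta_j}\ \ge\ \frac{q(\theta_1)+1/8}{\theta_1}\ \ge\ \frac{6+2\sqrt2}{8}>1.1 .$$

*The axes can be capped.* We have $Cq(\Theta)C^\top\preceq\frac12(S^2+(S')^2)\preceq I$. So at most one eigenvalue of $\Sigma$ exceeds 1, and it is at most $1+\|w\|^2/8$. Replace that eigenvalue, if there is one, by 1. Let $\hat S$ be the square root of the resulting matrix. Then
$$\hat S\preceq I,\qquad \hat S^2\preceq\Sigma,\qquad 2\log\det\hat S\ge\log\det\Sigma-\|w\|^2/8 .$$
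By (2.4), the pair $(\hat z,\hat S)$ is feasible at step $t$. The parallelogram law now gives
$$\Phi_t\le\Phi(\hat z,\hat S)\le\frac{\Phi_t+\Phi_{t+1}}2-\frac{\|w\|^2}4+\frac{\|w\|^2}8-\log1.1 .$$
Hence $\Phi_{t+1}-\Phi_t\ge2\log1.1>1/6$. ∎

*Proof of Theorem 2.1.* Let $\mathcal U$ be the subspace in Definition 2. Put $\theta=\min\{1,\eta/(M'\gamma)\}$ and $\bar S=P_{\mathcal U}+\theta P_{\mathcal U^\perp}$. For $\|u\|\le1$,
$$\psi(\bar z+\gamma\bar Su)\le\psi(\bar z+\gamma P_{\mathcal U}u)+M'\gamma\theta\le\psi(\bar z)+2\eta\le\ell .$$
All cuts are minorants of $\psi$, so $(\bar z,\bar S)$ is feasible in (2.1) at every step.

The feasible set is convex, and so is the function $\Phi(z,S)-\|z\|^2/\gamma^2$. Optimality of $(z^t,S^t)$ therefore implies
$$\Phi_t+\|\bar z-z^t\|^2/\gamma^2\le\Phi(\bar z,\bar S)\le\|\bar z-c\|^2/\gamma^2+2m\log(1/\theta).$$
Since $\Phi_0=0$, Lemma 2.2 gives $\Phi_t\ge t/6$. The algorithm must thus stop in Line 3, and its $t+1$ calls satisfy (2.2). At that point $\psi(z^t)\le l_t(z^t)+\delta\le\ell+\delta$. ∎

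## 3 The Universal Bundle-Level Method

We now remove the need to know the level or any flatness parameter, and we add acceleration.

### 3.1 The Algorithm and the Convergence Guarantee

The gap reduction subroutine receives a point $y$ and an interval $[\underline f,\underline f+\Delta]$ meant to contain both $f^*$ and $f(y)$. It discards either the top or the bottom quarter of the interval.

**Algorithm 3.1 (Gap Reduction).** *Input:* $y\in X$, $\underline f$, $\Delta$, a number of stages $J$, and a budget $T$.

1. Set $y^0=c^0=y$ and $\gamma=4D(\Delta)/\sqrt T$.
2. For $j=0,\dots,J-1$, define
$$\psi_j(z):=f\big((1-\tfrac1J)y^j+\tfrac1Jz\big),\qquad \ell_j:=\underline f+\Delta-\frac{(2j+3)\Delta}{8J}.$$
Obtain $c^{j+1}$ from Algorithm 2.1 with input $(\psi_j,c^j,\ell_j,\gamma)$. Set $y^{j+1}=(1-\frac1J)y^j+\frac1Jc^{j+1}$.
3. If a level search fails, or a $(T+1)$-st oracle call is requested, *abort* at once and return $(y,\underline f+\Delta/4)$. Otherwise return $(y^J,\underline f)$.

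One call to the oracle for $f$ gives a cut for $\psi_j$ with the same error $\delta$.

**Algorithm 3.2 (Universal Bundle-Level Method, UBL).** *Input:* $X$, $x^0$, $R$, $\epsilon$, and $\mu\ge0$.

1. Query $x^0$ to obtain a cut $l_0$ with gradient $g_0$. Set $\underline f_0=l_0(x^0)-R\|g_0\|$ and $\Delta_0=R\|g_0\|+\epsilon$.
2. For $T=16,32,64,\dots$, and for each $J=1,2,4,\dots,T$:
   - Set $(y,\underline f,\Delta)=(x^0,\underline f_0,\Delta_0)$.
   - While $\Delta>\epsilon/2$, update $(y,\underline f)$ by Algorithm 3.1 and then set $\Delta\leftarrow3\Delta/4$.

At any time, the *incumbent* is the query point $x$ with the smallest reported value $l(x)$. We say that UBL *needs at most $N$ calls* if the incumbent is $\epsilon$-optimal from the $N$-th call on.

**Theorem 3.1.** Let $J\ge1$ be an integer, let $Q\ge1$, and assume $\delta\le\epsilon/(32J)$. Suppose that for every $\Delta\ge\epsilon$ there are $m$ and $\rho$ such that $f$ is $(m,\rho,\Delta/J)$-flat on $X$ and
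$$J(m+1)+\frac{D(\Delta)^2}{J^2\rho^2}\le Q. \tag{3.1}$$
Then UBL needs at most $O(1)\,Q\Lambda^3$ calls.

We add two remarks. First, UBL is not given $J,m,\rho$ or $M$, so the bound holds for all admissible choices at once. The choice $J=1$, $m=0$, $\rho=\epsilon/M$ always satisfies the flatness requirement, with
$$Q=1+4(MR/\epsilon)^2. \tag{3.2}$$
Second, we count oracle calls and assume that (2.1) is solved exactly. It is a convex determinant-maximization problem, which costs more than the quadratic program of the classical BL method.

### 3.2 The Convergence Analysis

*Proof of Theorem 3.1.* By (3.2), we may assume $Q\le1+4(MR/\epsilon)^2$. Let $J'$ be the power of two in $[J,2J)$, and let $T$ be the least power of two with $T\ge2^{16}Q\Lambda$. Since $J'\le2Q\le T$, UBL makes a run with parameters $(T,J')$. We show that this run maintains
$$\underline f\le f^*\le f(y)\le\underline f+\Delta. \tag{3.3}$$
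This holds initially because $l_0\le f$ and $\delta\le\epsilon$.

Consider a call to Algorithm 3.1 with $\Delta>\epsilon/2$ at which (3.3) holds. Put
$$\eta=\frac{\Delta}{16J'},\qquad v_j=\Delta-\frac{j\Delta}{4J'} .$$
We have $\delta\le2\eta$ and $\ell_j=\underline f+v_{j+1}-2\eta$. So every point $y^j$ that is generated satisfies $f(y^j)\le\underline f+v_j$. If the call completes, then $f(y^{J'})\le\underline f+3\Delta/4$, and (3.3) is preserved. An abort also preserves (3.3) if $f^*>\underline f+\Delta/4$. It remains to rule out an abort when $f^*\le\underline f+\Delta/4$.

*The levels are attainable.* Choose $x^*\in X^*$ with $\|x^*-y\|\le D(\Delta)$. By convexity and $v_j\ge3\Delta/4$,
$$\psi_j(x^*)\le\underline f+v_j-\frac{v_j-\Delta/4}{J'}\le\underline f+v_j-\frac{\Delta}{2J'}=\ell_j-2\eta .$$

*The functions $\psi_j$ are flat.* Take $m$ and $\rho$ from the hypothesis at the gap $\max\{\Delta,\epsilon\}\le2\Delta$. Since $2\Delta/J\le64\eta$, Lemma 2.1(a) shows that $f$ is $(m,\rho/64,\eta)$-flat on $X$. The function $D$ is nondecreasing, so (3.1) gives
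$$\gamma\le\frac{D(\Delta)}{64\sqrt Q}\le\frac{J'\rho}{64}.$$
Hence $\psi_j$ is $(m,\gamma,\eta)$-flat at $x^*$. Because $\gamma\le2R$, it is also $M'$-Lipschitz on $B(x^*;\gamma)$ with $M'=M/J'$, and $M'\gamma/\eta\le64MR/\epsilon$.

*The budget suffices.* Apply Theorem 2.1 to each stage with $\bar z=x^*$. No search fails. Summing (2.2), the total number of calls is at most
$$J'(1+12m\Lambda)+\frac{6D(\Delta)^2}{\gamma^2}\le24Q\Lambda+\frac{3T}8\le T .$$
So there is no abort, and (3.3) is proved.

The run ends with a query point $y$ such that $f(y)\le f^*+\epsilon/2$. From then on, the incumbent has value at most $f(y)+\delta\le f^*+\epsilon$.

Finally, comparing $l_0$ with $f$ on $B(x^0;R)$ gives $R\|g_0\|\le MR+\delta$. Each run therefore has $O(1)\Lambda$ gap reductions. Each budget up to $T$ is tried with $O(1)\Lambda$ stage counts, and the budgets double. The total cost is $O(1)T\Lambda^2=O(1)Q\Lambda^3$. ∎

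## 4 The Inverse Theorem

So far flatness has been an assumption. We now show that the existence of any fast method implies it.

### 4.1 The Statement and the Key Idea

**Theorem 4.1 (Inverse Theorem).** Let $h:\mathbb R^p\to\mathbb R$ be convex, let $\eta,r>0$, and put $K=W_h(\eta,r)$. Then $h$ is
$$\Big(16K,\ \frac{r}{4000K^{3/2}},\ \eta\Big)\text{-flat on }\mathbb R^p .$$

As an illustration, let $h$ be $(k,L)$-PWS on $\mathbb R^p$ in the sense of [2]. Every instance is then $(k,L)$-PWS, and [2, Theorem 2.1(a)] gives $W_h(\eta,r)=O(k+k^2Lr^2/\eta)$. Taking $r^2=\eta/(kL)$ shows that $h$ has flat discs of codimension $O(k)$ and radius of order $k^{-2}\sqrt{\eta/L}$. This holds although its regions may be arbitrary sets.

The proof has two ingredients. The first says that a function with no flat disc has a section of large dimension on which it grows in every direction.

**Lemma 4.1.** Let $N\ge1$ be an integer, and suppose that $h$ is not $(4N,\rho,\eta)$-flat at $y$. Then there is a subspace $F$ of dimension $N$ such that, for all $u\in F$:

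a) $h(y+u)\ge h(y)$;

b) if $h(y+u)\le h(y)+\eta$, then $\|u\|\le4\rho\sqrt N$.

On such a section, minimizing $h(Ax+b)$ requires solving the system $Ax+b=y$ approximately. The second ingredient says that this is hard for random data. Its proof is in the appendix.

**Lemma 4.2.** Let $K\ge1$ be an integer and $N=4K$. Let $G\in\mathbb R^{N\times N}$ have independent standard normal entries. If a randomized algorithm makes at most $K$ products with $G$ or $G^\top$ and returns $x$, then
$$\Pr\big[\|Gx-e_1\|\le\tau\big]\le2\tau\sqrt N\qquad\text{for all }\tau>0 .$$

### 4.2 The Detailed Proof

*Proof of Lemma 4.1.* Choose $g\in\partial h(y)$ and let $Y=\{u:\langle g,u\rangle=0\}$. Property a) holds on all of $Y$. Define
$$C:=\{u\in Y:h(y+u)\le h(y)+\eta\},\qquad C^\circ:=\{a\in Y:\langle a,u\rangle\le1\ \text{ for all }u\in C\}.$$
The set $C$ is a closed convex neighborhood of $0$ in $Y$, so $C^\circ$ is compact.

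*The polar is far from every small subspace.* Let $V\subseteq Y$ be a subspace with $\dim V<4N$. Then $Y\cap V^\perp$ has codimension at most $4N$ in $\mathbb R^p$. Since $h$ is not flat at $y$, this subspace contains some $u\notin C$ with $\|u\|\le\rho$. Separating $u$ from $C$ gives $a\in C^\circ$ with $\langle a,u\rangle>1$. As $u\perp V$,
$$\operatorname{dist}(a,V)>1/\rho. \tag{4.1}$$

*A maximal-volume system.* By (4.1), $C^\circ$ contains $4N$ linearly independent vectors. Choose $a_1,\dots,a_{4N}\in C^\circ$ to maximize the determinant of their Gram matrix $\Gamma$. Each $a_i$ has distance more than $1/\rho$ from the span of the others. Otherwise (4.1) would supply a replacement that increases the determinant.

This distance equals $((\Gamma^{-1})_{ii})^{-1/2}$, so $\operatorname{tr}\Gamma^{-1}<4N\rho^2$. Hence fewer than $N$ eigenvalues of $\Gamma$ are at most $1/(4\rho^2)$. The matrix $\sum_ia_ia_i^\top$ has the same nonzero eigenvalues as $\Gamma$. So there is a subspace $F_0\subseteq Y$ of dimension $3N$ with
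$$\sum_{i=1}^{4N}\langle a_i,u\rangle^2\ge\frac{\|u\|^2}{4\rho^2}\qquad\text{for all }u\in F_0. \tag{4.2}$$

*Two-sided bounds.* Impose on $F_0$ the $2N$ equations $\langle a_{2i-1}+a_{2i},u\rangle=0$. Their solutions contain a subspace $F$ of dimension $N$. For $u\in F\cap C$, all the numbers $\langle a_i,u\rangle$ are at most 1, and they come in opposite pairs. Thus $|\langle a_i,u\rangle|\le1$ for all $i$, and (4.2) gives $\|u\|^2\le16N\rho^2$. ∎

*Proof of Theorem 4.1.* Put $N=4K$ and $\rho=r/(4000K^{3/2})$. Suppose that $h$ is not $(4N,\rho,\eta)$-flat at some $y$. Let the columns of $Z\in\mathbb R^{p\times N}$ be an orthonormal basis of the subspace $F$ from Lemma 4.1. In particular $N\le p$. With $G$ as in Lemma 4.2, set
$$A=\frac{ZG}{3\sqrt N},\qquad b=y-\frac{r\,Ze_1}{30\sqrt N},\qquad f(x)=h\Big(y+\frac{Z(Gx-\frac r{10}e_1)}{3\sqrt N}\Big).$$
By Lemma 4.1(a), $f^*=h(y)$, and this value is attained at $x^*=\frac r{10}G^{-1}e_1$. Neither $b$ nor $f^*$ depends on $G$.

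The number $1/\|G^{-1}e_1\|$ is the distance from the first row of $G$ to the span of the other rows. It is distributed as the absolute value of a standard normal variable, so $\Pr[\|x^*\|>r]\le0.08$. The bound $\Pr[\|G\|>2\sqrt N+s]\le e^{-s^2/2}$ from [23] gives $\Pr[\|A\|>1]\le e^{-N/2}\le0.14$. Thus $f$ is an instance of radius $r$ with probability at least $0.78$.

Run an informed method that attains $W_h(\eta,r)$, stopping it after $K$ products. Each of its products costs one product with $G$ or $G^\top$. Its output $x$ is $\eta$-optimal with probability at least $\frac23\cdot0.78=0.52$. In that event Lemma 4.1(b) gives $\|Gx-\frac r{10}e_1\|\le12N\rho$, that is,
$$\|G(10x/r)-e_1\|\le120N\rho/r .$$
By Lemma 4.2, this has probability at most $240N^{3/2}\rho/r=0.48$, a contradiction. ∎

## 5 The Price of Unknown Structure

### 5.1 The Transfer Theorem

**Theorem 5.1.** Let $h:\mathbb R^p\to\mathbb R$ be any convex function, and let $f=h(A\,\cdot+b)$ on $\mathbb R^n$, where $\|A\|\le1$ and $n$ is arbitrary. Fix an integer $J\ge1$ and $r>0$, and put $K=W_h(\epsilon/J,r)$. If $\delta\le\epsilon/(32J)$, then UBL needs at most
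$$O(1)\Big(JK+\frac{R^2K^3}{J^2r^2}\Big)\Lambda^3 \tag{5.1}$$
calls. In particular, if $\delta\le\epsilon/32$, it needs at most $O(1)\,W_h(\epsilon,R)^3\Lambda^3$ calls.

*Proof.* By Theorem 4.1 and Lemma 2.1(b), $f$ is $(16K,\,r/(4000K^{3/2}),\,\Delta/J)$-flat for every $\Delta\ge\epsilon$. Apply Theorem 3.1 with $D(\Delta)\le2R$. For the last claim, take $J=1$ and $r=R$. ∎

Three remarks explain the scope of this result.

First, UBL is never told $h$, $A$ or $b$. The bound holds simultaneously for every representation of $f$ in the form (1.1).

Second, the theorem also compares UBL with other black-box methods. Call a class of convex functions *hereditary* if it is closed under $f\mapsto f(A\,\cdot+b)$ for $\|A\|\le1$. The Lipschitz, Hölder smooth and PWS classes are examples. Suppose that a randomized method designed for such a class uses $N$ exact oracle calls. Two products simulate one call, so $W_f\le2N$ for each member $f$. Taking $h=f$ shows that UBL is within a cube of the optimal complexity on every hereditary class, up to $\Lambda^3$.

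Third, $W_h$ is a worst case over the matrix $A$, in Euclidean geometry. The theorem makes no comparison with methods that exploit a special known matrix. One such method is proximal gradient descent with an $\ell_1$ penalty on the coordinates of $x$ itself.

The freedom to choose $J$ and $r$ gives much better bounds when the informed rate is fast.

**Corollary 5.1.** Let $f$ be as in Theorem 5.1, let $\delta=0$, and let $K\ge1$ and $L>0$.

a) If $W_h(\epsilon,r)\le K\log(2+Mr/\epsilon)$ for all $r\ge R$, then UBL needs at most $O(1)K\Lambda^4$ calls.

b) Suppose that
$$W_h(\eta,r)\le K+\sqrt{Lr^2/\eta}\qquad\text{for all }\eta,r>0. \tag{5.2}$$
Then UBL needs at most $O(1)K(1+\sqrt\kappa)\Lambda^3$ calls, where $\kappa=\min\{LR^2/\epsilon,\ L/\mu\}$.

*Proof.* a) By (3.2), we may assume $K\le(MR/\epsilon)^2$. Take $J=1$ and $r=K\Lambda R$. Then $W_h(\epsilon,r)\le O(1)K\Lambda$, and both terms in the parentheses of (5.1) are at most $O(1)K\Lambda$.

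b) At $r=K\sqrt{\eta/L}$ we have $W_h(\eta,r)\le2K$. By Theorem 4.1 and Lemma 2.1(b), there is an absolute constant $a_0>0$ such that both $h$ and $f$ are
$$\big(32K,\ a_0\sqrt{\eta/(KL)},\ \eta\big)\text{-flat everywhere, for every }\eta>0. \tag{5.3}$$
For $\Delta\ge\epsilon$ we have $LD(\Delta)^2/\Delta\le4\kappa$. With $\eta=\Delta/J$, condition (3.1) therefore holds for $Q=O(1)K(J+\kappa/J)$. Take $J=\lceil\sqrt\kappa\,\rceil$. ∎

Part b) gives the dependence $K\sqrt{L/\mu}$ that [9] obtains for $K$ smooth regions, with more logarithmic factors. No regions need exist here. The only hypothesis is that some method satisfies (5.2), and UBL does not need to know which one.

### 5.2 The Cube Is Necessary

We use the following result [5, Theorem 1.2]. If the rows of a matrix $\hat A$ have norm at most 1, then $\min_{\|w\|\le1}\max_i(\hat Aw)_i$ can be solved to accuracy $\eta$ with $\tilde O(\eta^{-2/3})$ products with $\hat A$ and $\hat A^\top$. In this subsection, $\tilde O$ also hides powers of the logarithm of the dimensions.

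**Proposition 5.1.** Let $0<\epsilon\le R/2$ and $n=\lfloor R^2/(4\epsilon^2)\rfloor$, and let $h(y)=\max_iy_i$ on $\mathbb R^{n+1}$.

a) For all $r\ge\eta>0$, we have $W_h(\eta,r)=\tilde O((r/\eta)^{2/3})$.

b) Any randomized black-box method that solves all instances of radius $R$ to accuracy $\epsilon$ with probability $2/3$ needs at least $n/6$ exact oracle calls.

Thus the black-box complexity of this $h$ is at least $W_h(\epsilon,R)^3$, up to logarithms. Moreover, for $r\ge\epsilon/J$ the second term of (5.1) is $\tilde O(R^2/\epsilon^2)$. So (5.1) is tight up to logarithms for all such $(J,r)$ at which that term dominates.

*Proof.* a) By scaling, and by subtracting $f^*$ from the entries of $b$, assume $r=1$, $\eta\le1$ and $f^*=0$. Let $a_i$ be the rows of $A$, and let $x^*$ be a minimizer with $\|x^*\|\le1$. Then $\langle a_i,x^*\rangle+b_i\le0$, so $b_i\le1$.

Let $\hat A$ have the rows $(a_i,\,b_i-\eta)/(2+|b_i|)$ and the extra row $(0,-1)$. All of them have norm at most 1. The inner product of row $i$ with $(x^*,1)$ is at most $-\eta/4$ if $|b_i|\le2$, and at most $-1/4$ if $b_i<-2$. Hence the game has value at most $-\eta/(4\sqrt2)<-\eta/6$. A solution $(x,t)$ of accuracy $\eta/6$ makes every row negative. This gives $t>0$ and $f(x/t)<\eta$. Each product with $\hat A$ or $\hat A^\top$ costs one product with $A$ or $A^\top$.

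b) This is the classical argument of [1]. Let $\beta=R/\sqrt n\ge2\epsilon$. For uniformly random signs $s_i$, put
$$f(x)=\max\{0,\ \max_{i\le n}(\beta+s_ix_i)\}.$$
This is an instance of radius $R$ with $f^*=0$, and any $\epsilon$-optimal point determines all the signs.

To answer a query $x$, the oracle reads the signs in order of decreasing $|x_i|$ and stops at the first $i$ with $s_ix_i\ge0$. The signs read determine the value and a subgradient. Each new sign stops the scan with probability at least $1/2$, so $N$ calls read at most $2N$ distinct signs in expectation. All signs are therefore read with probability at most $2N/n$. If some sign is unread, the method succeeds with conditional probability at most $1/2$. Thus $2/3\le1/2+N/n$. ∎

### 5.3 Which Nonsmooth Problems Are as Easy as Smooth Ones

Let $\mathcal H$ be any family of 1-Lipschitz convex functions, on spaces of arbitrary dimension. A quantity is *polylogarithmic* if it is at most $P(\epsilon)=C\log^C(3/\epsilon)$ for some $C\ge1$ that depends only on $\mathcal H$. The *regularized problem* is to minimize $h(Ax+b)+\frac12\|x\|^2$ with $\|A\|\le1$. Its solution lies in $B(0;1)$.

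**Theorem 5.2.** The following statements are equivalent. Each is understood for all $h\in\mathcal H$ and all $0<\epsilon\le R\le1$, and oracles are exact.

a) Some randomized method that knows $h$ and $b$ solves the regularized problem to accuracy $\epsilon$, with probability at least $2/3$, using polylogarithmically many products.

b) The ratio $W_h(\epsilon,R)/(1+R/\sqrt\epsilon)$ is polylogarithmic.

c) For some polylogarithmic $P$, the function $h$ is $(P(\epsilon),\sqrt\epsilon/P(\epsilon),\epsilon)$-flat everywhere.

d) UBL solves (1.1) on $X=B(0;R)$ with at most $(1+R/\sqrt\epsilon)P(\epsilon)$ calls, for some polylogarithmic $P$.

e) UBL solves the regularized problem with polylogarithmically many calls.

Condition c) refers only to the geometry of $h$. If it holds, one black-box method attains both rates of smooth optimization up to logarithms. If it fails, no method attains either rate, even with complete knowledge of $h$.

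*Proof.* Two products simulate one oracle call, so d) implies b) and e) implies a).

*Each of a) and b) implies c).* Consider an instance of radius $\sqrt\epsilon$. An $(\epsilon/2)$-optimal point $x$ of its regularized problem satisfies
$$f(x)\le f^*+\tfrac12\|x^*\|^2+\epsilon/2\le f^*+\epsilon .$$
So under a), $W_h(\epsilon,\sqrt\epsilon)$ is polylogarithmic. The same follows from b) with $R=\sqrt\epsilon$. Theorem 4.1 now gives c).

*c) implies d).* Take $J=\lceil R/\sqrt\epsilon\,\rceil$ and $P=P(\epsilon/J)$. This is polylogarithmic because $\epsilon/J\ge\epsilon^2/2$. By Lemma 2.1(b), Theorem 3.1 applies with
$$Q=J(P+1)+\frac{4R^2P^2}{J\epsilon}\le O(1)\,P^2\,(1+R/\sqrt\epsilon).$$

*c) implies e).* Take $X=B(0;1)$, $\mu=1$, $M=4$, $J=1$ and $P=P(\epsilon/2)$. For $\Delta\ge\epsilon$, put $\eta=\min\{\Delta/2,1\}$, so that $D(\Delta)^2=4\eta$. By Lemma 2.1(b) and (c), the regularized objective is $(P+1,\sqrt\eta/P,\Delta)$-flat. Theorem 3.1 applies with $Q=P+2+4P^2$. ∎

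### 5.4 The Weakly Convex Problem

The inverse theorem is a statement about $h$ alone, so it also applies when the inner map is nonlinear. In this subsection $X$ is any closed convex set and $f=h\circ c$. Here $h$ is convex and $M$-Lipschitz, and $c$ is 1-Lipschitz with a $\beta$-Lipschitz Jacobian. Then $f$ is $\omega$-weakly convex with $\omega=M\beta$ [24], and we assume $\omega>0$.

For $\bar x\in X$, let $\hat x$ minimize the $\omega$-strongly convex function $F(x)=f(x)+\omega\|x-\bar x\|^2$ over $X$. As in [2], call $\bar x$ *$\epsilon$-Moreau stationary* if $\omega\|\hat x-\bar x\|\le\epsilon$. Put $\Delta_f=f(x^0)-\inf_Xf$.

**Corollary 5.2.** Suppose that $h$ satisfies (5.2), that $0<\epsilon\le M$, and that the numbers $M,\omega,K,L$ are known. Using only values and subgradients of $f$, the inexact proximal point method with UBL as its inner solver generates an $\epsilon$-Moreau stationary point within
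$$O(1)\,K\Big(1+\sqrt{L/\omega}\Big)\Big(1+\frac{\omega\Delta_f}{\epsilon^2}\Big)\log^3\frac{2M}\epsilon$$
oracle calls.

*Proof.* We have $\|\hat x-\bar x\|\le M/\omega$, and $F$ is $7M$-Lipschitz on $B(\bar x;3M/\omega)$. For $u\perp x-\bar x$,
$$F(x+u)-F(x)\le h\big(c(x)+\nabla c(x)u\big)-h(c(x))+\tfrac32\omega\|u\|^2 .$$
Apply (5.3) to $h$ with tolerance $\eta/2$, and use $\|\nabla c(x)\|\le1$. It follows that $F$ is $(32K+1,\,a_1\sqrt{\eta/(K(L+\omega))},\,\eta)$-flat everywhere, for every $\eta>0$ and an absolute constant $a_1>0$.

The calculation in Corollary 5.1(b), with $\mu=\omega$, shows that UBL minimizes $F$ over $X\cap B(\bar x;M/\omega)$ to accuracy $\epsilon^2/(4\omega)$ within $O(1)K(1+\sqrt{L/\omega})\log^3(2M/\epsilon)$ calls. Take its incumbent after that many calls as the next center.

If $\bar x$ is not stationary, strong convexity gives $F(\bar x)-F(\hat x)>\epsilon^2/(2\omega)$. The step then lowers $f$ by more than $\epsilon^2/(4\omega)$. Hence at most $4\omega\Delta_f/\epsilon^2$ steps precede the first stationary center. ∎

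## 6 Appendix

Let $p_d(t)$ be the probability that a $d\times d$ standard Gaussian matrix has least singular value at most $t$. Edelman's formula for the density of the least eigenvalue of a square real Wishart matrix [25] gives
$$\lim_{t\downarrow0}\frac{p_d(t)}t=\alpha_d:=\frac{\sqrt2\,\Gamma((d+1)/2)}{\Gamma(d/2)}. \tag{6.1}$$
The constant $\alpha_d$ is the mean norm of a standard Gaussian vector in $\mathbb R^d$, so $\alpha_d\le\sqrt d$. The identity $\alpha_d\alpha_{d+1}=d$ then gives $\alpha_d\ge\sqrt{d/2}$.

*Proof of Lemma 4.2.* The idea is that few products cannot rule out that $G$ is almost singular. For an almost singular $G$, a residual much smaller than $1/\sqrt N$ is unlikely.

Fix the random seed, so that the algorithm is deterministic. We use the standard conditioning property of Gaussian matrices. Suppose that adaptively chosen products have revealed $G$ on a subspace $V$ and $G^\top$ on a subspace $U$. Then, given the answers, $P_{U^\perp}GP_{V^\perp}$ is a standard Gaussian map from $V^\perp$ to $U^\perp$. This follows by induction, because each product reveals linear functionals of $G$ that are determined by the earlier answers.

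*An unexplored square block.* Let the algorithm make the additional product $Gx$. Let $V$ and $U$ be the spans of its right and left query vectors, so that $\dim V+\dim U\le K+1$. Put
$$E=(V+G^\top U)^\perp,\qquad d=\dim E\ge N-K-1\ge N/2 .$$
Now also reveal $G$ on all of $E^\perp$, which contains $V$. Let $\mathcal T$ denote the resulting transcript. Since $E\perp G^\top U$, the matrix $G$ maps $E$ into $U^\perp$. Given $\mathcal T$, this map is standard Gaussian.

Write $(G^\top U)^\perp=E\oplus E'$ with $E'\perp E$. Let $H$ be the orthogonal complement of $GE'$ in $U^\perp$. Both $E'$ and $H$ are determined by $\mathcal T$. Almost surely $G$ is invertible and maps $E\oplus E'$ onto $U^\perp$, so $\dim H=d$. Given $\mathcal T$, the map $\tilde G=P_HG|_E$ is therefore a $d\times d$ standard Gaussian matrix.

For each $w\in E$ there is $v\in E'$ with $G(w-v)=\tilde Gw$, and $\|w-v\|\ge\|w\|$. Hence $\sigma_{\min}(G)\le\sigma_{\min}(\tilde G)$, and
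$$\Pr[\sigma_{\min}(G)\le t\mid\mathcal T]\ge\min_{N/2\le d\le N}p_d(t). \tag{6.2}$$

*Comparison with almost singular matrices.* Fix $\lambda>0$, and let $\mathcal E$ be the event that $\|Gx-e_1\|\le\tau$ and $\|x\|\le\lambda$. This event is determined by $\mathcal T$.

Let $u$ be a unit left singular vector of $G$ for $\sigma_{\min}(G)$, with a random sign. By rotation invariance, $u$ is uniform on the sphere and independent of $\sigma_{\min}(G)$. If $\mathcal E$ holds and $\sigma_{\min}(G)\le t$, then
$$|u_1|\le|\langle u,e_1-Gx\rangle|+|\langle G^\top u,x\rangle|\le\tau+t\lambda .$$
Since $N\ge4$, the density of $u_1$ is largest at zero, where it equals $\alpha_{N-1}/\sqrt{2\pi}\le\sqrt N/2$. Together with (6.2), this gives
$$\Pr[\mathcal E]\min_{N/2\le d\le N}p_d(t)\ \le\ \Pr[\mathcal E,\ \sigma_{\min}(G)\le t]\ \le\ p_N(t)\,(\tau+t\lambda)\sqrt N .$$
Divide by $t$ and let $t\downarrow0$. By (6.1),
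$$\Pr[\mathcal E]\cdot\frac{\sqrt N}2\le\sqrt N\cdot\tau\sqrt N ,$$
so $\Pr[\mathcal E]\le2\tau\sqrt N$. Letting $\lambda\to\infty$ completes the proof. ∎
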